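\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=.8]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}

\title{Which powers identify a function through the ratios of their Laplace transforms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $p$ of exponential order on $[0,\infty)$ need not be determined by the ratio of the Laplace transforms of $p^n$ and $p^m$. We ask for which sets $S$ of positive integers the ratios with $n,m\in S$ determine it together. For right analytic functions that vanish on no interval, the answer depends only on size and parity. Two exponents never suffice, three suffice exactly when the two smallest have opposite parity, and four or more suffice exactly when both parities occur. For measurable functions that are non-zero almost everywhere, $S$ suffices exactly when it contains an odd number and the reciprocals of its even elements have infinite sum. For positive measurable functions the condition is $\sum_{n\in S}1/n=\infty$.
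\end{abstract}

\noindent\textit{Key words:} Identification problem, Laplace transform, Convolution, M\"untz theorem, Convex integration

\section{Introduction}
A measurable function $p:[0,\infty)\to\R$ is of exponential order if $|p(t)|\le Ce^{ct}$ for some constants $C,c$. Such a function can be recovered almost everywhere from its Laplace transform
\[\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt.\]
Much less is known when we are only given the ratio
\[H_{n,m}(p,\lambda)=\frac{\widehat{p^n}(\lambda)}{\widehat{p^m}(\lambda)}\]
for two distinct numbers $n,m\in\N=\{1,2,\dots\}$.

This ratio comes from auctions with unobserved heterogeneity. With $N$ bidders, the marginal laws of the two highest bids reveal $H_{N,N-1}$ for the distribution function of the private part of a bid, see \cite[Section 3]{KY}. Auctions of different sizes therefore reveal different ratios. Variation in the number of bidders is used for identification in \cite{HQT}. The joint law of two bids carries more information, and is treated in \cite{CLX,Luo}.

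Konstantopoulos and Yuan \cite{KY} proved that one ratio identifies a non-decreasing right analytic function that is positive on $(0,\infty)$. They conjectured that identification extends to c\`adl\`ag functions. Hu, Yuan and Zhao \cite{HYZ} replaced monotonicity by conditions on the range of the functions, and disproved the conjecture. Their counterexamples are of two kinds. Those of the first kind are tuned to one pair $(n,m)$. Those of the second kind, such as
\begin{equation}\label{eq:univ}
p(t)=1,\quad q(t)=\one_{[0,1)}(t)\qquad\text{and}\qquad p(t)=\sin t,\quad q(t)=\sin t\,\one_{[0,2\pi)}(t),
\end{equation}
work for all pairs at once, but in them $q$ vanishes on an interval. This leads to a question which, to our knowledge, has not been considered:
\begin{center}
\textit{If the functions are not allowed to vanish, which sets of exponents identify them?}
\end{center}

To make this precise, let $S\subset\N$. We write $p\sim_S q$ if $H_{n,m}(p,\cdot)=H_{n,m}(q,\cdot)$ for all $n,m\in S$. In terms of convolution on $[0,\infty)$, this reads
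\begin{equation}\label{eq:conv}
p^n*q^m=p^m*q^n\qquad\text{for all }n,m\in S.
\end{equation}
We say that $S$ \emph{identifies} a class $\cC$ if $p,q\in\cC$ and $p\sim_Sq$ imply $p=q$ almost everywhere. For right-continuous functions this means $p=q$ everywhere.

We answer the question at two levels of regularity. First, we find all the identifying sets for right analytic functions that vanish on no interval. No monotonicity or other range condition is needed. For example, $\{1,2,3\}$, $\{1,2,4\}$ and $\{2,3,4\}$ identify this class, while $\{1,3,4\}$ does not. Second, we find all the identifying sets for measurable functions that are non-zero almost everywhere. Here even an infinite set can fail. For example, the perfect squares do not identify the measurable functions with values in $[1,2]$.

For the first result we follow \cite{HYZ} in comparing power series at the first point where $p$ and $q$ differ. For the second, sufficiency is a short consequence of M\"untz's theorem, a familiar tool in characterisations by order statistics \cite{Huang}. The main work is the converse, which requires exact solutions of the infinitely many nonlinear equations \eqref{eq:conv}. We obtain them by adding faster and faster oscillations to a relaxed solution. This general scheme is borrowed from convex integration, see for instance \cite{DS}. What adapts it to convolutions is Lemma \ref{lem:insert} below.

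Two assumptions are in force throughout.

\medskip
{\bf Assumption 1}: {\it The functions $p,q$ are measurable and of exponential order, and neither of them vanishes almost everywhere on an interval $[0,\varepsilon)$ with $\varepsilon>0$.}

As in \cite{KY,HYZ}, this excludes translations, which leave every ratio unchanged.

\medskip
{\bf Assumption 2}: {\it The set $S$, finite or infinite, has at least two elements.}

Otherwise \eqref{eq:conv} says nothing. We do not need the elements of $S$ to be co-prime.

\medskip
A function is \emph{right analytic} if for every $T\ge0$ it is the sum of a power series in $t-T$ on some interval $[T,T+\varepsilon)$. We shall use three classes of functions on $[0,\infty)$:
\begin{itemize}
\item $\cA$, the right analytic functions that vanish identically on no interval of positive length;
\item $\cB$, the right-continuous functions of locally bounded variation that have no zeros;
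\item $\cM$, the measurable functions that are non-zero almost everywhere.
\end{itemize}
Their non-negative members form the classes $\cA_+,\cB_+,\cM_+$. The indicator function of a set $A$ is $\one_A$, and $|S|$ is the number of elements of $S$.

\section{Main results}
Call $S$ \emph{admissible} if either $|S|=3$ and its two smallest elements have opposite parity, or $|S|\ge4$ and $S$ contains both an odd and an even number.

\begin{theorem}\label{thm:regular}
Let $\cC$ be either $\cA$ or $\cB$.
\begin{enumerate}
\item[(1)] $S$ identifies $\cC$ if and only if $S$ is admissible.
\item[(2)] $S$ identifies $\cC_+$ if and only if $|S|\ge3$.
\end{enumerate}
\end{theorem}

The following counterexamples lie in $\cA\cap\cB$ and cover all the excluded sets.
\begin{enumerate}
\item[(a)] If all the elements of $S$ have the same parity, take $p=1$ and $q=-1$.
\item[(b)] Suppose that $u>0$, $v\notin\{0,u\}$, and $u^n-v^n$ has the same value $c$ for all $n\in S$. Take
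\[p(t)=u^t,\qquad q(t)=u^t\one_{[0,1)}(t)+vu^{t-1}\one_{[1,\infty)}(t).\]
Then $\widehat{q^n}(\lambda)=(1-ce^{-\lambda})\widehat{p^n}(\lambda)$ for $n\in S$, so $p\sim_Sq$.
\end{enumerate}
For two exponents, the family (b) is due to \cite[Example 5.1]{HYZ}. Lemma \ref{lem:exist} shows that it also works for every non-admissible triple of mixed parity. For $S=\{1,3,4\}$ one can take for $u$ and $v$ the positive and negative roots of $x^2-sx-s$, where $s=(\sqrt5-1)/2$.

If intervals of zeros are allowed, then no set identifies, by \eqref{eq:univ}. The next theorem shows that, for admissible $S$, two right analytic functions can only separate as they do in those examples. One of them pauses, and the other starts again from the beginning.

\begin{theorem}\label{thm:split}
Let $S$ be admissible, and let $p\neq q$ be right analytic functions with $p\sim_Sq$. Put $T=\inf\{t\geq 0:p(t)\ne q(t)\}$. Then $T>0$ and, after exchanging $p$ and $q$ if necessary, there is $\varepsilon>0$ such that
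\[q(T+t)=0\quad\text{and}\quad p(T+t)=p(t)\qquad\text{for }0\le t<\varepsilon.\]
\end{theorem}

Without regularity, many more exponents are required.

\begin{theorem}\label{thm:muntz}
\leavevmode
\begin{enumerate}
\item[(1)] $S$ identifies $\cM$ if and only if $S$ contains an odd number and $\sum_{n\in S,\ n\text{ even}}1/n=\infty$.
\item[(2)] $S$ identifies $\cM_+$ if and only if $\sum_{n\in S}1/n=\infty$.
\end{enumerate}
\end{theorem}

Thus the primes identify $\cM_+$ but not $\cM$. The failure in (2) is not caused by values close to zero, as the following criterion shows.

\begin{theorem}\label{thm:range}
Let $K\subset(0,\infty)$ be compact and non-empty. Then $S$ identifies the class of measurable functions with values in $K$ if and only if the constant $1$ is a uniform limit on $K$ of linear combinations of $x^n$, $n\in S$. For $K=[a,b]$ with $a<b$, this holds if and only if $\sum_{n\in S}1/n=\infty$.
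\end{theorem}

\begin{remark}
The series condition only appears once monotonicity is given up. Let $p\sim_Sq$ be non-decreasing and positive on $(0,\infty)$, and let $S$ be any infinite set. Fix $m\in S$ and $t>0$, take $n$-th roots in \eqref{eq:conv}, and let $n\to\infty$ in $S$. This gives $p(t-)=q(t-)$.
\end{remark}

\begin{remark}
The c\`adl\`ag functions without zeros form a class between $\cB$ and $\cM$. Theorem \ref{thm:muntz} gives a sufficient condition for identifying it. We do not know whether that condition is necessary for this class, because the functions we construct are only shown to be measurable.
\end{remark}

Section 3 contains the proofs of the four theorems. In the appendix we take $S$ admissible and $p$ non-constant and analytic, and list all the right analytic $q$ with $q\sim_Sp$.

\section{Proofs of Theorems \ref{thm:regular}--\ref{thm:range}}

\subsection{Technical preparations}
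We shall often use the fact that a strictly convex or strictly concave function takes each value at most twice.

\begin{lemma}\label{lem:uv}
Let $|S|\ge3$, and let $u\ne v$ be real numbers such that $u^n-v^n$ has the same value $c$ for all $n\in S$. If $S$ is admissible, or if $u,v\ge0$, then $\{u,v\}=\{0,1\}$.
\end{lemma}

\begin{proof}
We may assume $u>v$. If $S$ is admissible, an odd exponent gives $c>0$, and then an even one gives $|u|>|v|$. So $u>|v|$ under either hypothesis. If $v=0$, then $u^n$ is constant on $S$ and $u=1$.

Suppose that $s=|v|>0$. The function
\[\log(u^x-s^x)=x\log u+\log\big(1-(s/u)^x\big),\qquad x>0,\]
is strictly concave, so $u^n-s^n=c$ has at most two solutions $n$. This excludes $v>0$. Hence $v<0$ and $S$ is admissible. For $n\in S$ we have
\[u^n+s^n=c\quad(n\text{ odd}),\qquad u^n-s^n=c\quad(n\text{ even}).\]
In particular $u^n<c<u^{n'}$ whenever $n\in S$ is odd and $n'\in S$ is even, so $u\ne1$.

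If $u>1$, the odd elements of $S$ precede the even ones. There is only one even element, because $u^x-s^x$ is strictly increasing. There are at most two odd ones, because $u^x+s^x$ is strictly convex. If $u<1$, the even elements precede the odd ones. There is only one odd element, because $u^x+s^x$ is strictly decreasing, and we have seen that there are at most two even ones. In both cases $|S|=3$ and the two smallest elements have the same parity, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:exist}
In each of the following cases there are $u,v$ such that $u^n-v^n$ is constant on $S$:
\begin{enumerate}
\item[(1)] $|S|=2$, with $u>v>0$;
\item[(2)] $S=\{n_1<n_2<n_3\}$, $n_2-n_1$ is even and $n_3-n_2$ is odd, with $u>0>v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1). If $S=\{m,n\}$, the function $x^n-x^m$ vanishes at $0$ and $1$, so it takes some value twice in $(0,1)$.

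(2). For $0<r<1$ put $g_n(r)=\log(1-(-r)^n)$ and
\[\Delta(r)=(n_3-n_2)g_{n_1}(r)-(n_3-n_1)g_{n_2}(r)+(n_2-n_1)g_{n_3}(r).\]
For small $r$, the sign of $\Delta(r)$ is $\sigma=(-1)^{n_1+1}$. As $r\uparrow1$, $g_n(r)$ is bounded for odd $n$ and equals $\log(1-r)+O(1)$ for even $n$. Therefore $\Delta(r)=\sigma(n_2-n_1)\log(1-r)+O(1)$, which eventually has sign $-\sigma$. So $\Delta(r)=0$ for some $r$. For this $r$ the three points $(n,g_n(r))$, $n\in S$, lie on a line. Write its slope as $-\log u$ and put $v=-ru$. Then $\log(u^n-v^n)=n\log u+g_n(r)$ is constant on $S$.
\end{proof}

We use two classical facts, due to M\"untz and to Clarkson and Erd\H os \cite{CE}. See \cite[Sections 2 and 3.4]{Almira} for an exposition. Let $0<a<b$.
\begin{enumerate}
\item[(M1)] If $\sum_{n\in S}1/n=\infty$, the span of $\{x^n:n\in S\}$ is dense in $\{\varphi\in C[0,b]:\varphi(0)=0\}$.
\item[(M2)] If $\sum_{n\in S}1/n<\infty$, this span is not dense in $C[a,b]$.
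\end{enumerate}

\begin{lemma}\label{lem:zeta}
Let $S'\subset\N$ satisfy $\sum_{n\in S'}1/n<\infty$, and let $0<a<b$. Then there is a finite signed measure $\zeta$ on $[a,b]$ of total mass $1$ such that $\int x^n\,\zeta(dx)=0$ for all $n\in S'$.
\end{lemma}

\begin{proof}
By (M2) and the Hahn--Banach theorem, there is a finite signed measure $\nu\ne0$ on $[a,b]$ such that the entire function $\Phi(z)=\int x^z\,\nu(dx)$ vanishes on $S'$. Since polynomials are dense in $C[a,b]$, we have $\Phi\not\equiv0$. If $\Phi(0)=0$, then
\[\frac{\Phi(z)}z=-\int_a^bx^z\,\frac{\nu([a,x])}{x}\,dx\]
is a function of the same form, and it still vanishes on $S'$. After finitely many such divisions the value at $0$ is non-zero, and we normalise it to $1$.
\end{proof}

\subsection{The first point of disagreement}
In this subsection $p\ne q$ are right-continuous, $p\sim_Sq$, and
\begin{equation}\label{eq:hyp}
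\text{either $S$ is admissible,\quad or $|S|\ge3$ and $p,q\ge0$.}
\end{equation}
Let $T=\inf\{t\ge0:p(t)\ne q(t)\}$, where $T=0$ is allowed. For $t\geq 0$ and $n\in\N$ put
\[F(t)=p(t),\qquad G(t)=p(T+t),\qquad H(t)=q(T+t),\qquad D_n=G^n-H^n.\]
The functions $G$ and $H$ agree on no interval $[0,\varepsilon)$. Subtracting \eqref{eq:conv} from $p^n*p^m$ gives $(p^n-q^n)*p^m=(p^m-q^m)*p^n$, that is,
\begin{equation}\label{eq:D}
D_n*F^m=D_m*F^n\qquad\text{for }n,m\in S.
\end{equation}
Dividing $p$ and $q$ by the same non-zero constant preserves the relation $p\sim_Sq$.

\begin{proposition}\label{prop:analytic}
If $p,q$ are right analytic, then on some interval $[0,\varepsilon)$ one of $G,H$ equals $F$ and the other equals $0$.
\end{proposition}

\begin{proof}
We regard $F,G,H,D_n$ as power series at $0$. We write $\ord$ for the order of a series, with $\ord0=\infty$, and dots for terms of higher order. By Assumption 1, $F\ne0$. Dividing $p,q$ by its leading coefficient, which preserves \eqref{eq:hyp}, we may assume $F=t^w+\cdots$ with $w\ge0$.

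For a series $f=\sum a_it^i$ define the formal series $\cL f=\sum a_i\,i!\,z^i$. Then $\cL(f*g)=z\,\cL f\,\cL g$. So \eqref{eq:D} says that the formal Laurent series
\[R=\frac{\cL D_n}{\cL(F^n)}\]
does not depend on $n\in S$. For one pair of exponents this is the content of \cite[Proposition 3.1]{HYZ}. Since $G\ne H$, we have $D_n\ne0$ if $n$ is odd or if $G,H\ge0$. Hence $R\ne0$, say $R=cz^j+\cdots$ with $c\ne0$, and
\begin{equation}\label{eq:lead}
D_n=c\,\frac{(nw)!}{(nw+j)!}\,t^{nw+j}+\cdots\qquad\text{for all }n\in S.
\end{equation}
For $l\ge1$ put $\pi_l(x)=x(xw+1)\cdots(xw+l)$. On $(0,\infty)$ this function is strictly increasing and its logarithm is strictly concave.

\emph{Step 1: the leading terms.} Write $G=ut^k+\cdots$ and $H=vt^k+\cdots$ with $(u,v)\ne(0,0)$.

Suppose that $u=v$. Then $G-H=dt^{k+l}+\cdots$ with $d\ne0$ and $l\ge1$, so $D_n=nu^{n-1}d\,t^{nk+l}+\cdots$. Comparing orders with \eqref{eq:lead} for two values of $n$ gives $k=w$ and $l=j$. Comparing coefficients then gives $\pi_l(n)|u|^{n-1}=|c/d|$ for all $n\in S$. The logarithm of the left side is strictly concave in $n$, which contradicts $|S|\ge3$.

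Suppose that $u=-v$. Then $p,q$ are not both non-negative, so $S$ is admissible. For odd $n$, $\ord D_n=nk$. For even $n$, $D_n=G^n-(-H)^n$ has order $nk+l$, where $l=\ord(G+H)-k\ge1$. Here $l$ is finite by \eqref{eq:lead}. Two elements of $S$ have the same parity, so \eqref{eq:lead} forces $k=w$. Now an odd exponent gives $j=0$ and an even one gives $j=l$, a contradiction.

Hence $u\ne\pm v$ and $D_n=(u^n-v^n)t^{nk}+\cdots$ with a non-zero leading coefficient. By \eqref{eq:lead}, $k=w$, $j=0$ and $u^n-v^n=c$ on $S$. Lemma \ref{lem:uv} gives $\{u,v\}=\{0,1\}$. Exchanging $G$ and $H$ only changes the sign of $R$, so we may assume
\[G=t^w+\cdots,\qquad \ord H>w,\qquad R=1+\cdots.\]

\emph{Step 2: the remaining terms.} Let $l=\min\{\ord(G-F)-w,\ \ord(R-1)\}\ge1$, and suppose that $l<\infty$. Write $G-F=dt^{w+l}+\cdots$ and $R-1=rz^l+\cdots$, where $(d,r)\ne(0,0)$. For $n\in S$,
\begin{equation}\label{eq:next}
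\frac{\cL(H^n)}{\cL(F^n)}=\frac{\cL(G^n-F^n)}{\cL(F^n)}-(R-1)=\big(d\,\pi_l(n)-r\big)z^l+\cdots.
\end{equation}
The coefficient $d\,\pi_l(n)-r$ vanishes for at most one $n$. So the right side has order exactly $l$ for at least two elements of $S$. But the left side has order $n(\ord H-w)$, which equals $l$ for at most one $n$. This contradiction shows that $l=\infty$. Thus $G=F$ and $R=1$, and the first equality in \eqref{eq:next} gives $H=0$.
\end{proof}

\begin{proposition}\label{prop:bv}
The functions $p,q$ cannot both belong to $\cB$.
\end{proposition}

\begin{proof}
Suppose that they do. We may assume $p(0)=1$. Then $F^n(t)=1+\mu_n((0,t])$, where $\mu_n$ is a finite signed measure on every bounded interval. Differentiating \eqref{eq:D} gives
\[D_n-D_m=\mu_n*D_m-\mu_m*D_n\quad\text{almost everywhere},\qquad n,m\in S.\]
Let $u=G(0)$ and $v=H(0)$, which are non-zero. Then $D_n(t)=(k_n+o(1))D_1(t)$ as $t\downarrow0$, where $k_n=\sum_{i=0}^{n-1}u^iv^{n-1-i}$. Let $M(\varepsilon)$ be the supremum of $|D_1|$ on $[0,\varepsilon)$. It is positive, and by right-continuity it is also the essential supremum. Since $|\mu_n|((0,\varepsilon))\to0$, the last display yields
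\[|k_n-k_m|\,M(\varepsilon)\le o(1)\,M(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.\]
So $k_n$ is constant on $S$. If $u\ne v$, then $u^n-v^n=(u-v)k_n$ is constant on $S$, contrary to Lemma \ref{lem:uv}. If $u=v$, then $\log|k_n|=\log n+(n-1)\log|u|$ is strictly concave in $n$, contrary to $|S|\ge3$.
\end{proof}

\subsection{Oscillating functions}
In this subsection $K\subset\R$ is compact, and $\zeta$ is a finite signed measure on $K$ with
\begin{equation}\label{eq:zeta}
\zeta(K)=1,\qquad\int x^n\,\zeta(dx)=0\quad\text{for all }n\in S.
\end{equation}
We construct different functions $p,q$ with values in $K$ such that $p\sim_Sq$. The idea is to replace the values $p(t),q(t)$ by probability distributions on $K$. If their $n$-th moments have the form $P*w_n$ and $Q*w_n$ for $n\in S$, then these moments satisfy \eqref{eq:conv} automatically. We shall drive the variances to zero while keeping this form. The measure $\zeta$ serves to correct the total mass without disturbing the moments.

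Let $\mu=|\zeta|/|\zeta|(K)$, $E=L^\infty(\mu)$ and $g=d\zeta/d\mu\in E$. For $f\in E$ write
\[\langle f,\varphi\rangle=\int f\varphi\,d\mu,\qquad \Pi f=f+\big(1-\langle f,1\rangle\big)g.\]
The map $\Pi$ is affine and Lipschitz on $E$. By \eqref{eq:zeta},
\begin{equation}\label{eq:Pi}
\langle\Pi f,1\rangle=1,\qquad\langle\Pi f,x^n\rangle=\langle f,x^n\rangle\ \ (n\in S),\qquad\Pi(f+h)=\Pi f+h\ \text{ if }\langle h,1\rangle=0.
\end{equation}

A \emph{path} is a bounded uniformly continuous map $W:[0,\infty)\to E$, and $\|W\|$ is its supremum norm. A \emph{kernel} is a measure $P=c\,\delta_0+a(s)\,ds$ on $[0,\infty)$ with $c\in\R$ and $a$ real and integrable. The convolution $P*W(t)=\int_{[0,t]}W(t-s)\,P(ds)$ is again a path. A \emph{wave} is an $E$-valued function
\[U(t,\theta)=\sum_{0<|l|\le N}U_l(t)e^{il\theta},\]
where the $U_l$ are continuous, have compact support in $(0,\infty)$, and take values in the complexification of $E$. For $\omega>0$ it defines the path $U^\omega(t)=U(t,\omega t)$.

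The next lemma adds a wave to $P*W$ while leaving $Q*W$ almost unchanged. We put a very small copy of the wave into $W$, and add to $P$ a term that amplifies its frequencies.

\begin{lemma}\label{lem:insert}
Let $P,Q$ be kernels, $W$ a path, $U$ a wave and $\delta>0$. For every sufficiently large $\omega$ there are a kernel $\widetilde P$ and a path $\widetilde W$ such that
\[\|\widetilde P*\widetilde W-P*W-U^\omega\|<\delta,\qquad\|Q*\widetilde W-Q*W\|<\delta.\]
\end{lemma}

\begin{proof}
For $\eta,\tau>0$ put
\[b(s)=\frac1\tau\one_{[0,\tau]}(s)\sum_{0<|k|\le N}e^{ik\omega s},\qquad\widetilde P=P+\eta^{-1}b(s)\,ds,\qquad\widetilde W=W+\eta U^\omega.\]
The function $b$ is real. We have $Q*\widetilde W-Q*W=\eta\,Q*U^\omega$ and
\[\widetilde P*\widetilde W-P*W-U^\omega=\eta\,P*U^\omega+\eta^{-1}b*W+(b*U^\omega-U^\omega).\]
Since $\|U^\omega\|$ is bounded uniformly in $\omega$, we can fix $\eta$ so that $\eta\,P*U^\omega$ and $\eta\,Q*U^\omega$ have norm less than $\delta/4$ for all $\omega$. Extend all functions of $t$ by zero to $t<0$. The $U_l$ are then uniformly continuous on $\R$, so we can fix $\tau$ with
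\begin{equation}\label{eq:tau}
\sum_l\ \sup_{t\ge0}\Big\|\frac1\tau\int_0^\tau U_l(t-s)\,ds-U_l(t)\Big\|_E<\frac\delta4.
\end{equation}
Every real or complex path $V$ satisfies
\begin{equation}\label{eq:RL}
\sup_{t\ge0}\Big\|\int_0^\tau e^{i\xi s}V(t-s)\,ds\Big\|_E\to0\qquad\text{as }|\xi|\to\infty.
\end{equation}
Indeed, cut $[0,\min(t,\tau)]$ into periods of length $h=2\pi/|\xi|$ and one shorter piece. The integral is then bounded by $h\|V\|$ plus $\tau$ times the modulus of continuity of $V$ on $[0,\infty)$ at $h$.

By \eqref{eq:RL}, $\|b*W\|\to0$ as $\omega\to\infty$. Moreover,
\[b*U^\omega(t)=\sum_{k,l}e^{il\omega t}\,\frac1\tau\int_0^\tau e^{i(k-l)\omega s}U_l(t-s)\,ds.\]
The terms with $k\ne l$ tend to zero uniformly by \eqref{eq:RL}. The sum of the terms with $k=l$ is within $\delta/4$ of $U^\omega$ by \eqref{eq:tau}. The lemma follows.
\end{proof}

A \emph{density path} is a path $X$ such that $\langle X(t),1\rangle=1$ and $X(t)\ge c$ for all $t$, where $c>0$ is a constant. For a probability density $f\in E$ and a density path $X$, put
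\[\Var f=\langle f,x^2\rangle-\langle f,x\rangle^2,\qquad\cV(X)=\int_0^\infty e^{-t}\Var X(t)\,dt.\]
Since $K$ is compact, $\Var$ is bounded and Lipschitz on the set of probability densities in $E$.

\begin{lemma}\label{lem:wave}
For every density path $X$ and every $\varepsilon>0$ there are a wave $U$ and a constant $c'>0$ such that $\langle U(t,\theta),1\rangle=0$ and $X(t)+U(t,\theta)\ge c'$ for all $t,\theta$, and
\[\lim_{\omega\to\infty}\cV(X+U^\omega)<\varepsilon.\]
\end{lemma}

\begin{proof}
Partition $K$, up to a $\mu$-null set, into finitely many Borel sets $K_i$ of positive measure and of diameter at most $\sqrt{\varepsilon/2}$. Put
\[a_i(t)=\langle X(t),\one_{K_i}\rangle,\qquad Z_i(t)=\one_{K_i}X(t)/a_i(t).\]
The $a_i$ are continuous, bounded away from zero, and have sum $1$. Each $Z_i(t)$ is a probability density that depends continuously on $t$, and $\Var Z_i(t)\le\varepsilon/2$.

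Divide $[0,2\pi)$ into consecutive intervals $I_i(t)$ of lengths $2\pi a_i(t)$. Let $\sigma_i(t,\theta)$ be the Fej\'er mean of degree $N$ of $\one_{I_i(t)}$. These are non-negative trigonometric polynomials in $\theta$ with sum $1$. Their coefficients are continuous in $t$, and the constant term of $\sigma_i$ is $a_i(t)$. Hence
\[Z(t,\theta)=\sum_i\sigma_i(t,\theta)Z_i(t)\]
is a probability density whose average over $\theta$ is $X(t)$. Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$ and $\max\chi<1$. Then $U(t,\theta)=\chi(t)\big(Z(t,\theta)-X(t)\big)$ is a wave with $\langle U,1\rangle=0$, and
\[X+U=(1-\chi)X+\chi Z\ge(1-\max\chi)\,c=:c'.\]
The function $\Var(X(t)+U(t,\theta))$ is a trigonometric polynomial in $\theta$ with bounded coefficients. By the Riemann--Lebesgue lemma,
\[\lim_{\omega\to\infty}\cV(X+U^\omega)=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}e^{-t}\Var\big(X(t)+U(t,\theta)\big)\,d\theta\,dt.\]
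Now let $N\to\infty$ and let $\chi\to1$ pointwise on $(0,\infty)$. For $t>0$ and $\theta$ in the interior of $I_i(t)$, Fej\'er's theorem gives $X(t)+U(t,\theta)\to Z_i(t)$. By dominated convergence the last integral has a limit which is at most $\varepsilon/2$. So it is less than $\varepsilon$ for suitable $N$ and $\chi$.
\end{proof}

\begin{proposition}\label{prop:construct}
Assume \eqref{eq:zeta}, and assume that $x^m>0$ on $K$ for some $m\in S$. Then there are measurable functions $p,q:[0,\infty)\to K$ with $p\sim_Sq$ and $\widehat{p^m}(1)\ne\widehat{q^m}(1)$.
\end{proposition}

\begin{proof}
To two kernels $P,Q$ and a path $W$ we associate the paths $X=\Pi(P*W)$ and $Y=\Pi(Q*W)$. Call $(P,Q,W)$ a \emph{state} if both are density paths. Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ be the inner product and the norm of $L^2(e^{-t}dt)$.

\emph{Step 1: improving a state.} Take a state with paths $X,Y$, a number $\varepsilon>0$ and a finite set $\mathcal T\subset L^2(e^{-t}dt)$. We claim that there is a state whose paths $X',Y'$ satisfy
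\begin{equation}\label{eq:step}
\cV(X')<\varepsilon,\qquad\cV(Y')<\varepsilon,\qquad\big|\big(\langle X'-X,\varphi\rangle,h\big)\big|<\varepsilon,\qquad\big|\big(\langle Y'-Y,\varphi\rangle,h\big)\big|<\varepsilon
\end{equation}
for all $\varphi\in\{x,x^m\}$ and $h\in\mathcal T$.

Let $U$ be the wave given by Lemma \ref{lem:wave} for $X$ and $\varepsilon$. By Lemma \ref{lem:insert} and \eqref{eq:Pi}, for each $\delta>0$ and all large $\omega$ there is a triple $(\widetilde P,Q,\widetilde W)$ whose paths are uniformly within $\delta$ of $X+U^\omega$ and $Y$. The lower bound $c'$ does not depend on $\omega$, so this triple is a state when $\delta$ is small. By the Riemann--Lebesgue lemma, $\langle U^\omega,\varphi\rangle\to0$ weakly in $L^2(e^{-t}dt)$. Taking first $\delta$ small and then $\omega$ large, we obtain all the inequalities in \eqref{eq:step} except the second.

We now apply the same argument to the new state, with the roles of the two kernels exchanged. This yields the second inequality. It changes the left sides of the other inequalities by arbitrarily small amounts, so these remain true. The claim is proved.

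\emph{Step 2: iteration.} Start with $P_0=\delta_0$, $Q_0=(1+\kappa)\delta_0$ and $W_0\equiv1$. The associated paths are $X_0=1$ and $Y_0=1+\kappa-\kappa g$, so this is a state if $\kappa>0$ is small. Put
\[\gamma=\langle Y_0-X_0,x^m\rangle=\kappa\langle1,x^m\rangle>0,\qquad\varepsilon_j=2^{-j}\gamma/8\quad(j\ge0).\]
Given the state $(P_j,Q_j,W_j)$ with paths $X_j,Y_j$, let $p_j=\langle X_j,x\rangle$ and $q_j=\langle Y_j,x\rangle$. Define the next state by Step 1, with $\varepsilon=\varepsilon_j$ and $\mathcal T=\{1,p_0,\dots,p_j,q_0,\dots,q_j\}$.

For $k>i$ we have $|(p_k-p_i,p_i)|\le\sum_{j\ge i}\varepsilon_j=2\varepsilon_i$, and therefore
\[\|p_k-p_i\|_2^2=\|p_k\|_2^2-\|p_i\|_2^2-2(p_k-p_i,p_i)\le\|p_k\|_2^2-\|p_i\|_2^2+4\varepsilon_i.\]
The same holds for the $q_j$. All these functions are bounded by $\max_{x\in K}|x|$. Along a subsequence on which the norms converge, $(p_j)$ and $(q_j)$ are thus Cauchy sequences. Let $p,q$ be their limits. Since $\cV(X_j)$ and $\cV(Y_j)$ tend to zero, we can pass to a further subsequence on which, for almost every $t$,
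\[p_j(t)\to p(t),\qquad q_j(t)\to q(t),\qquad\Var X_j(t)\to0,\qquad\Var Y_j(t)\to0.\]
For such $t$, the probability measures $X_j(t)\mu$ and $Y_j(t)\mu$ converge weakly to the point masses at $p(t)$ and $q(t)$. So $p,q$ take values in $K$, after a change on a null set. Moreover, for every $n\in\N$,
\begin{equation}\label{eq:limit}
\langle X_j,x^n\rangle\to p^n,\qquad\langle Y_j,x^n\rangle\to q^n\qquad\text{boundedly and almost everywhere.}
\end{equation}

\emph{Step 3: the limit.} Put $w_{j,n}=\langle W_j,x^n\rangle$. For $n,k\in S$, \eqref{eq:Pi} gives
\[\langle X_j,x^n\rangle*\langle Y_j,x^k\rangle=P_j*Q_j*w_{j,n}*w_{j,k},\]
which is symmetric in $n$ and $k$. By \eqref{eq:limit} and dominated convergence, $p^n*q^k=p^k*q^n$. Thus $p\sim_Sq$. Finally, \eqref{eq:step} with $\varphi=x^m$ and $h=1$, together with \eqref{eq:limit}, gives
\[\widehat{q^m}(1)-\widehat{p^m}(1)\ge\gamma-2\sum_{j\ge0}\varepsilon_j=\frac\gamma2>0.\qedhere\]
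\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Suppose that $p\ne q$, $p\sim_Sq$ and \eqref{eq:hyp} holds. By Proposition \ref{prop:analytic}, $p,q$ cannot both lie in $\cA$. By Proposition \ref{prop:bv}, they cannot both lie in $\cB$. This proves sufficiency in (1) and (2).

If $|S|=2$, counterexample (b) and Lemma \ref{lem:exist}(1) give two different positive functions in $\cA\cap\cB$ with $p\sim_Sq$. This proves necessity in (2). Any other non-admissible set either has elements of one parity only, or is as in Lemma \ref{lem:exist}(2). These two cases are covered by counterexamples (a) and (b) respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
By Proposition \ref{prop:analytic}, one of the two functions vanishes on some interval $[T,T+\varepsilon)$. So $T>0$ by Assumption 1. Then $F=p=q$ near $0$, and the same proposition gives the rest.
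\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:muntz} and \ref{thm:range}]
\emph{Sufficiency.} Let $p\sim_Sq$, and fix $m\in S$ and $t>0$. Choose $b$ with $|p|,|q|\le b$ on $[0,t]$. The identity
\begin{equation}\label{eq:phi}
\big(\varphi(p)*q^m\big)(t)=\big(p^m*\varphi(q)\big)(t)
\end{equation}
holds for $\varphi(x)=x^n$, $n\in S$. It is preserved by linear combinations, and by bounded pointwise limits on a set containing the values of $p,q$ on $[0,t]$. In Theorem \ref{thm:range} it therefore holds for $\varphi=1$. In Theorem \ref{thm:muntz} it holds for $\varphi(x)=\min(1,k|x|)$, $k\in\N$. To see this, apply (M1) to $S$ in part (2), and to the even elements of $S$ in part (1). Letting $k\to\infty$ gives \eqref{eq:phi} for $\varphi=\one_{\R\setminus\{0\}}$.

In every case we obtain $\int_0^tq^m=\int_0^tp^m$ for all $t>0$, so $p^m=q^m$ almost everywhere. For non-negative functions this gives $p=q$ almost everywhere. In Theorem \ref{thm:muntz}(1) we reach the same conclusion by taking $m$ odd.

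\emph{Necessity.} Let $K\subset(0,\infty)$ be compact, and suppose that $1$ is not in the closed span of $\{x^n:n\in S\}$ in $C(K)$. The Hahn--Banach theorem gives a measure $\zeta$ satisfying \eqref{eq:zeta}. By Proposition \ref{prop:construct}, $S$ does not identify the measurable functions with values in $K$. For $K=[a,b]$, (M1) and Lemma \ref{lem:zeta} show that $1$ lies in the closed span if and only if $\sum_{n\in S}1/n=\infty$. This completes the proofs of Theorem \ref{thm:range} and Theorem \ref{thm:muntz}(2).

Finally, suppose that the condition in Theorem \ref{thm:muntz}(1) fails. If all the elements of $S$ have the same parity, counterexample (a) applies. Otherwise the set $S'$ of even elements of $S$ is non-empty and $\sum_{n\in S'}1/n<\infty$. Take the measure given by Lemma \ref{lem:zeta} for $S'$ on $[1,2]$, and let $\zeta$ be the average of this measure and its reflection in $0$. All the odd moments of $\zeta$ vanish, so \eqref{eq:zeta} holds with $K=[-2,-1]\cup[1,2]$. Proposition \ref{prop:construct}, with any $m\in S'$, gives $p,q\in\cM$ such that $p\sim_Sq$ and $|p|\ne|q|$ on a set of positive measure.
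\end{proof}

\section{Appendix: the special case of analytic functions}
For a single ratio, the two-segment functions that share it with a given exponential are listed in \cite[Section 5]{HYZ}, and they already take several different forms. For an admissible set there is a simple description, which covers every non-constant analytic function and all its right analytic competitors.

\begin{proposition}
Let $S$ be admissible. Let $p$ be non-constant and real analytic on $[0,\infty)$, and let $q$ be right analytic.
\begin{enumerate}
\item[(1)] If $p$ is not periodic, then $q\sim_Sp$ implies $q=p$.
\item[(2)] If $p$ is periodic with least period $L$, then $q\sim_Sp$ if and only if
\begin{equation}\label{eq:pause}
q(t)=\sum_kp(t-t_k)\one_{[t_k,t_k+L)}(t)
\end{equation}
for a finite or infinite sequence with $t_0=0$ and $t_{k+1}\ge t_k+L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q\sim_Sp$ and $q\ne p$, and let $T>0$ be as in Theorem \ref{thm:split}. Since $p$ vanishes on no interval, it is $q$ that vanishes just after $T$, and $p(T+t)=p(t)$ for small $t$. By analyticity $T$ is a period of $p$. This proves (1).

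For (2), put $f=p\one_{[0,L)}$. A function of the form \eqref{eq:pause} satisfies $\widehat{q^n}(\lambda)=\widehat{f^n}(\lambda)\sum_ke^{-\lambda t_k}$ for all $n\in\N$. So all such functions have the same ratios, and $p$ is one of them.

Conversely, let $q\sim_Sp$ and $q\ne p$. Then $T$ is a positive multiple of $L$. Put $q_1=q\one_{[T,\infty)}$, so that $q^n=(p\one_{[0,T)})^n+q_1^n$. The equations \eqref{eq:conv} are linear in the family $(q^n)_{n\in S}$, and they hold with $p\one_{[0,T)}$ in place of $q$. Hence they also hold with $q_1$ in place of $q$. If $q_1=0$, then $q$ has the form \eqref{eq:pause}. Otherwise let $T'=\inf\{t:q_1(t)\ne0\}>T$. The function $q_1(T'+\cdot)$ is right analytic and satisfies Assumption 1, and $q_1(T'+\cdot)\sim_Sp$. Either it equals $p$, or we repeat the argument with it. Each repetition advances by at least $L$, so we obtain \eqref{eq:pause} on all of $[0,\infty)$.
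\end{proof}

For example, let $S=\{1,2,3\}$. The right analytic functions with the same ratios as $\sin t$ are exactly those made of whole periods of the sine separated by pauses, the first period starting at $0$. The second example in \eqref{eq:univ} is the shortest of them.

\end{document}
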